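\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\intr}{int}
\newcommand{\R}{\mathbb R}
\newcommand{\x}{\bm x}
\newcommand{\xs}{\bm x^{\star}}
\newcommand{\uu}{\bm u}
\newcommand{\e}{\bm e}
\newcommand{\vv}{\bm v}
\newcommand{\z}{\bm z}
\newcommand{\q}{\bm q}
\newcommand{\bnu}{\bm\nu}
\newcommand{\bxi}{\bm\xi}
\newcommand{\bze}{\bm\zeta}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\capa}{\bar\alpha}
\newcommand{\iter}[1]{^{(#1)}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\seeproof}[1]{\begin{proof}See Section~\ref{#1}.\end{proof}}

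\begin{document}

\begin{center}
{\Large\bf When the Curse of Unrolling Never Ends:\\[2pt] A Sharp Threshold for Adaptive Step Sizes\par}
\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The Jacobian obtained by differentiating through a solver can move away from the true Jacobian while the iterates converge. This curse of unrolling is understood as a transient that truncation and warm-starting suppress. We prove that it can be permanent for standard solvers on smooth, strongly convex problems. Consider gradient descent with an adaptive step size capped at $\capa$, and let $L$ and $m$ be the extreme Hessian eigenvalues at the solution. If $\capa<2/(L+m)$, the Jacobians converge from generic nearby initial points for every smooth scale-free step rule. For Polyak steps and damped Cauchy steps on ill-conditioned problems, they diverge exponentially as soon as $\capa$ crosses this value. The divergence occurs on open sets of problems in every dimension $n\geq 2$, and from almost every initial point for least squares. No truncation schedule or warm start removes it. For the classical Polyak step on least squares, we also prove divergence in mean for every larger cap, including no cap at all.
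\end{abstract}

\section{Introduction}\label{sec:intro}

Hyperparameter optimization, meta-learning and implicit layers lead to bilevel problems
\[
  \min_{\uu\in\mathcal U}\ \ell(\xs(\uu),\uu),\qquad \xs(\uu):=\argmin_{\x\in\R^n}f(\x,\uu).
\]
A gradient method for the outer problem needs the Jacobian $D\xs(\uu)$. Unrolling estimates it by running a solver $\x\iter{k+1}=\mathcal A(\x\iter k,\uu)$ and applying automatic differentiation (AD) to the resulting program.

The estimate may get worse before it gets better, which Scieur et al.\ \cite{SBGP22} named the \emph{curse of unrolling}. Mehmood, Knoll and Ochs \cite{MKO26} analyze this effect when $\mathcal A$ is a smooth $\rho$-contraction. If only iterations $T$ to $K$ are differentiated, starting from a zero derivative, they bound the Jacobian error by
\begin{equation}\label{eq:MKO}
  \rho^{K-T}\norm{D\xs}+(K-T)\rho^{K-1}\Gamma\,\norm{\x\iter0-\xs},
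\end{equation}
where $\Gamma$ measures the variation of $D\mathcal A$. According to this bound, the curse is temporary and is fed by the inaccuracy of early iterates. It can therefore be reduced by leaving those iterates out, or by starting near the solution.

We ask whether these conclusions hold for a solver that chooses its own step size. Take $f(\x,\uu)=\norm{A\x-\uu}^2/2$ with $A=\operatorname{diag}(1,0.1)$, and run gradient descent with the capped Polyak step $\min\{4,f/\norm{\nabla_{\x}f}^2\}$. Each iteration reduces the distance to the solution by at least a fixed factor. Yet, if the initial residual is $A\x\iter0-\uu=(y,w)$ with $w\neq0$, the unrolled Jacobian $\dot X\iter K$ satisfies
\begin{equation}\label{eq:intro}
  \norm{\dot X\iter K-D\xs}\ \geq\ \frac{|w|}{\sqrt{y^2+w^2}}\;1.48^{K}\qquad\text{for every }K.
\end{equation}

The reason is that the step size depends on the direction of the error $\x-\xs$ and not on its length. Its gradient is of order $1/\norm{\x-\xs}$. Multiplied by $\nabla_{\x}f$, it leaves a term of order one in $D_{\x}\mathcal A$, however accurate the iterate is. If the direction of the error moves chaotically, AD records the sensitivity of that motion, which can grow much faster than the error shrinks. We determine the step size at which this starts to happen.

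\subsection{Contributions}
Let $\capa$ be the cap on the step size, and let $L$ and $m$ be the extreme eigenvalues of the Hessian at the solution, both assumed simple.
\begin{enumerate}[label=(\roman*)]
\item For $\capa<2/(L+m)$, we prove that every smooth scale-free rule can be unrolled. From generic nearby initial points, the Jacobians converge at the rate of the iterates (Theorem~\ref{thm:safe}).
\item We show that this threshold is sharp. For Polyak and damped Cauchy steps, on every sufficiently ill-conditioned problem, the Jacobians diverge exponentially for an interval of caps that begins at $2/(L+m)$. The objective need not be quadratic, and the guaranteed growth factor does not depend on the dimension or on the distance to the threshold (Theorem~\ref{thm:main}).
\item The lower bound is uniform in the truncation index and in the length of the initial error. Thus neither remedy suggested by \eqref{eq:MKO} works (Section~\ref{sec:remedies}).
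\item For the classical Polyak step on ill-conditioned least squares, we prove divergence in mean for every cap in $(2/(L+m),\infty]$ and every interior spectrum (Theorem~\ref{thm:mean}). In this generality, ``in mean'' cannot be replaced by ``almost surely'' (Proposition~\ref{prop:uncapped}).
\end{enumerate}

\subsection{Related Work}
\textbf{Convergence of Unrolled Derivatives:}
Gilbert \cite{Gil92} treated smooth stationary iterations, and Beck \cite{Bec94} treated updates that converge to one. Griewank et al.\ \cite{GBC93} covered memoryless contractions and secant methods. They also introduced a simplified scheme that does not differentiate the preconditioner. Mehmood and Ochs \cite{MO24} allow step sizes that do not converge. For line searches they obtain convergence by ignoring the dependence of the step on the parameter (their Remark~17). We study the term that is ignored there.

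\textbf{Failures of Unrolling:}
The curse in \cite{SBGP22,MKO26} is transient, and truncation is analyzed under contractivity in \cite{SCHB19,MKO26}. Bolte, Pauwels and Vaiter \cite{BPV22} give a heavy-ball example whose AD iterates diverge at a point where the objective has no second derivative. Metz et al.\ \cite{MFSK21} relate exploding gradients to chaos in the unrolled system. We are not aware of an earlier proof of almost-everywhere divergence for a linearly convergent standard solver on a smooth, strongly convex problem.

\textbf{Dynamics of Adaptive Step Sizes:}
Polyak's rule \cite{Pol69} is used with a cap in \cite{BZK20,LVLL21}, and relaxed Cauchy steps are studied in \cite{RS02}. The analysis of the normalized error goes back to Akaike \cite{Aka59}. Chaotic behavior of relaxed and lagged steps is reported in \cite{PWZ00,DA12}. Closest to our mechanism, He et al.\ \cite[Proposition~3.2]{HGJUZ25} prove that a period-two orbit of the normalized Polyak iteration on a planar quadratic is unstable. Our planar map reduces, for $m=0$ and no cap, to the map that Orabona and D'Orazio \cite{OD25} obtain from an underestimated optimal value. An unstable orbit gives information on a null set of initial points. We need expansion along every orbit of an attracting set.

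Our proofs use standard ideas from dynamics: invariant cones, tent maps near a border collision \cite{NY95}, horseshoes from homoclinic points \cite{Blo78}, and the shadowing of a critical orbit \cite{Mis81,BC85}. All estimates that we need are proved here.

\subsection{Notation}
The parameter space $\mathcal U$ is Euclidean, vectors are bold, and $\mathbb S$ is the unit sphere of $\R^n$. Norms are Euclidean or spectral unless stated otherwise. We omit the argument $\uu$ when it is fixed and write $\e\iter k:=\x\iter k-\xs$. The letters $c$ and $C$ denote positive constants that may change between occurrences.

\section{Preliminaries}\label{sec:prelim}

We study the iteration
\begin{equation}\label{eq:GD}
  \x\iter{k+1}=\x\iter k-\alpha_k\nabla_{\x}f(\x\iter k,\uu),\qquad
  \alpha_k:=\min\{\capa,\sigma(\x\iter k,\uu)\},
\end{equation}
with a cap $\capa\in(0,\infty]$ and a step rule $\sigma$. The next two assumptions hold throughout.

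\begin{assumption}\label{ass:f}
The function $f$ is $C^3$, and each $f(\cdot,\uu)$ is strongly convex with a Lipschitz gradient. We have $n\geq2$. At the parameter under study, $H:=\nabla^2_{\x}f(\xs,\uu)$ has eigenvalues $L=\lambda_1\geq\dots\geq\lambda_n=m$. Both $L$ and $m$ are simple, and no eigenvalue equals $1/\capa$.
\end{assumption}

\begin{assumption}[Scale-free Rule]\label{ass:rule}
The map $(r,\bnu,\uu)\mapsto\sigma(\xs(\uu)+r\bnu,\uu)$, defined for $r>0$, extends to a positive $C^1$ function on $[0,\infty)\times\mathbb S\times\mathcal U$. We denote its value at $r=0$ and $\bnu=\e/\norm{\e}$ by $\sigma_0(\e)$.
\end{assumption}

Our lower bounds concern the Polyak rule and the damped Cauchy rule,
\begin{equation}\label{eq:rules}
  \sigma=2\theta\,\frac{f-f^\star(\uu)}{\norm{\nabla_{\x}f}^2}
  \qquad\text{and}\qquad
  \sigma=\theta\,\frac{\norm{\nabla_{\x}f}^2}{\scal{\nabla_{\x}f}{\nabla_{\x}^2f\,\nabla_{\x}f}},
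  \qquad \theta\in(0,1).
\end{equation}
Here $f^\star(\uu)$ is the optimal value, which is differentiated along with the rest of the program. The classical Polyak step has $\theta=1/2$.

\begin{remark}
\begin{enumerate}[label=(\roman*)]
\item Both rules satisfy Assumption~\ref{ass:rule}. Indeed, Taylor's formula with integral remainder shows that $(f-f^\star)/r^2$ and $\nabla_{\x}f/r$ are $C^1$ up to $r=0$ and do not vanish. Their limits are
\[
  \sigma_0(\e)=\theta\,\scal{\e}{H^p\e}/\scal{\e}{H^{p+1}\e},
\]
with $p=1$ for the Polyak rule and $p=2$ for the Cauchy rule.
\item The Polyak iteration converges linearly from every initial point. Convexity gives $\norm{\e\iter{k+1}}^2\leq\norm{\e\iter k}^2-2(1-\theta)\alpha_k(f(\x\iter k)-f^\star)$. The steps are bounded away from zero, and $f$ has quadratic growth.
\end{enumerate}
\end{remark}

\subsection{Unrolling with a Late Start}
The update $\mathcal A$ in \eqref{eq:GD} has a capped branch and an adaptive branch. AD differentiates the active one, and either may be used at a tie. Starting the differentiation at iteration $T$ gives
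\begin{equation}\label{eq:AD}
  \dot X_T\iter{k+1}=D_{\x}\mathcal A(\x\iter k,\uu)\,\dot X_T\iter k+D_{\uu}\mathcal A(\x\iter k,\uu),\qquad k\geq T.
\end{equation}
Unless stated otherwise, $\dot X_T\iter T=0$. Then $\dot X_T\iter K$ is also the output of reverse mode truncated at $T$. Without ties, $\dot X_0\iter K$ is the classical derivative of $\x\iter K$ for fixed $\x\iter0$. We write $E_T\iter k:=\dot X_T\iter k-D\xs$.

Near the solution, the iteration is described by the homogeneous map
\[
  F(\e):=\big(\Id-\min\{\capa,\sigma_0(\e)\}H\big)\e .
\]

\begin{lemma}\label{lem:model}
We have $E_T\iter{k+1}=B_kE_T\iter k+R_k$, where, as $\e\iter k\to0$,
\[
  \e\iter{k+1}=F(\e\iter k)+O(\norm{\e\iter k}^2),\qquad
  B_k=DF(\e\iter k)+o(1),\qquad R_k=O(\norm{\e\iter k}).
\]
Here $DF$ is the derivative of the branch used at iteration $k$, and the estimates are uniform in the direction of $\e\iter k$. If $f$ is quadratic in $\x$ and $\sigma$ is as in \eqref{eq:rules}, the first two remainders vanish. If in addition $H$ does not depend on $\uu$, then $R_k=0$.
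\end{lemma}
\seeproof{pf:model}

The matrix $DF$ is constant along rays and in general has no limit at the origin. This is why the analysis behind \eqref{eq:MKO} does not apply, even locally.

\section{The Permanent Curse}\label{sec:curse}

\subsection{Below the Threshold}

\begin{theorem}[Convergence for Small Caps]\label{thm:safe}
Let $\capa<2/(L+m)$, and let $\bnu\in\mathbb S$ not be orthogonal to the eigenvector of $m$. Start \eqref{eq:GD} at $\xs+r\bnu$ with $r>0$ sufficiently small. Then $\alpha_k$ has a limit $\alpha_\infty>0$, and for every $T$ and every initial value $\dot X_T\iter T$,
\[
  \limsup_{k\to\infty}\norm{E_T\iter k}^{1/k}\ \leq\ \lim_{k\to\infty}\norm{\e\iter k}^{1/k}=1-\alpha_\infty m .
\]
\end{theorem}
\seeproof{pf:safe}

In this regime the error aligns with the eigenvector of $m$. The contribution of the step size to $B_k$ need not vanish there, but it becomes nilpotent.

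\subsection{Above the Threshold}\label{ssec:above}
From now on $\sigma$ is one of the rules \eqref{eq:rules}. In the two lemmas below, and in all proofs from Section~\ref{pf:expand} on, we rescale $f$ and $\capa$ so that $L=1$. We use the coordinates $\vv=H^{p/2}\e=(y,\z,w)$ in an orthonormal eigenbasis, where $y$ belongs to $L$ and $w$ to $m$. With $s:=y/w$ and $\bze:=\z/w$, both rules become
\begin{equation}\label{eq:sigma0}
  \sigma_0=\theta\,\frac{1+s^2+\norm{\bze}^2}{m+s^2+\sum_{1<i<n}\lambda_i\zeta_i^2}.
\end{equation}
The plane $\bze=0$ is invariant under $F$. On it, $w$ is multiplied by $1-\alpha(s)m>0$ and $s$ is mapped to $\varphi(s)$, where
\begin{equation}\label{eq:planar}
\begin{aligned}
  \varphi(s)&:=-s\,\mu(\alpha(s)), & \mu(\alpha)&:=\frac{\alpha-1}{1-\alpha m},\\
  \alpha(s)&:=\min\{\capa,\sigma_1(s)\},\qquad & \sigma_1(s)&:=\theta\,\frac{1+s^2}{m+s^2}.
\end{aligned}
\end{equation}
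The function $\mu$ is increasing, with $\mu(0)=-1$ and $\mu(\alpha_*)=1$ at $\alpha_*:=2/(1+m)$. For $\capa>\alpha_*$, capped steps therefore push $s$ away from zero, until the rule shortens the step and folds the orbit back.

Given a weight $\omega>0$, we measure the non-radial part of a tangent vector $\bxi=(\xi_y,\bxi_z,\xi_w)$ by
\[
  P:=\omega(s)\,|\xi_y-s\xi_w| .
\]
Since $\xi_y-s\xi_w=w\,ds$, one step on the plane multiplies $P$ by exactly
\begin{equation}\label{eq:gain}
  \mathcal G(s):=(1-\alpha(s)m)\,|\varphi'(s)|\,\frac{\omega(\varphi(s))}{\omega(s)} .
\end{equation}

\begin{lemma}[Expansion]\label{lem:expand}
Fix $\theta\in(0,1)$. For every sufficiently small $\delta\in(0,1/4)$ there are $c_0\in(0,\delta]$ and $\Lambda_0>1$ with the following property. If $\alpha_*<\capa\leq c_0/m$, there are a compact set $I=\{s:s_-\leq|s|\leq s_+\}$ and a continuous weight $\omega>0$ on $I$ such that
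\[
  \varphi(I)\subset\intr I\qquad\text{and}\qquad\mathcal G(s)\geq\Lambda_0
\]
for every $s\in I$ and every branch active at $s$. If $\capa\leq2+\delta$, then also $s_->0$ and $\alpha\geq3/2$ on $I$.
\end{lemma}
\seeproof{pf:expand}

\begin{example}\label{ex:explicit}
Let $\theta=1/2$, $\omega(s)=1/(1+s^2)$ and $h:=\alpha m$. On the adaptive branch, the identities \eqref{eq:identities} below give
\begin{equation}\label{eq:J}
  \mathcal G=(1-h)|J(h)|,\qquad J(h):=2\,\frac{1+m-3h}{1+m-2h}.
\end{equation}
For $m=0.01$ and $\capa=4$ this is at least $1.83$. On the capped branch, $\mathcal G=3(1+s^2)/(1+3.125^2s^2)$ and $s^2\leq0.46/3.5$, so $\mathcal G>1.48$. In the example of Section~\ref{sec:intro}, $\vv$ is the residual, and its derivative $A\dot X_0\iter k-\Id$ starts at $-\Id$. We always have $P\leq\norm{\bxi}$, and a suitable unit vector has $P=(1+s^2)^{-1/2}$. Since $\norm A=1$, this proves \eqref{eq:intro}.
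\end{example}

In higher dimensions we also need the plane to attract the other modes.

\begin{assumption}\label{ass:cap}
The cap satisfies $2/(L+m)<\capa\leq c_0/m$, and at least one of
\[
  \capa\leq(2+\delta)/L\qquad\text{and}\qquad\capa<2/(\lambda_2+m).
\]
\end{assumption}

\begin{lemma}[Attraction]\label{lem:attract}
For any cap, almost every orbit of $F$ avoids ties, has $y_k\neq0$ and $w_k\neq0$, and has $DF$ invertible at all its points. If $\delta$ is small enough in terms of $\theta$ and Assumption~\ref{ass:cap} holds, then every such orbit satisfies $\bze_k\to0$, and $s_k\in\intr I$ for infinitely many $k$.
\end{lemma}
\seeproof{pf:attract}

We now fix such a $\delta$ and put $\Lambda:=(1+\Lambda_0)/2>1$. The constants $\delta$, $c_0$ and $\Lambda$ depend only on $\theta$.

\begin{theorem}[The Permanent Curse]\label{thm:main}
Let $\sigma$ be as in \eqref{eq:rules} and let Assumption~\ref{ass:cap} hold. For almost every $\bnu\in\mathbb S$ there are $r_0,c,C>0$ such that the following holds for every initial point $\x\iter0=\xs+r\bnu$ with $0<r<r_0$.
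\begin{enumerate}[label=(\roman*)]
\item The iterates converge linearly:
\[
  c\,(1-2\capa m)^k\,r\ \leq\ \norm{\e\iter k}\ \leq\ C\Big(1-\frac{\theta m}{2L}\Big)^k r .
\]
\item Fix $T$ and a unit vector $\dot\uu\in\mathcal U$, and allow any initial value in \eqref{eq:AD}. Then either $E_T\iter k\dot\uu\to0$, or $\liminf_k\Lambda^{-k}\norm{E_T\iter k\dot\uu}>0$. The initial errors $E_T\iter T\dot\uu$ for which the first alternative holds lie in an affine hyperplane of $\R^n$.
\item If $D\xs$ is surjective, then, with the zero initial value,
\begin{equation}\label{eq:main}
  \norm{\dot X_T\iter K-D\xs}\ \geq\ c\,\Lambda^{K-T}\qquad\text{for all }0\leq T\leq K .
\end{equation}
\end{enumerate}
If $f$ is quadratic in $\x$, then (i) and (ii) hold with $r_0=\infty$. If in addition $H$ does not depend on $\uu$, so does (iii).
\end{theorem}
\seeproof{pf:main}

\begin{remark}
\begin{enumerate}[label=(\roman*)]
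\item Once $L/m\geq(2+\delta)/c_0$, Assumption~\ref{ass:cap} contains the whole interval $2/(L+m)<\capa\leq(2+\delta)/L$, whatever the interior eigenvalues are. Theorems~\ref{thm:safe} and~\ref{thm:main} thus locate the onset of divergence exactly, at the optimal constant step size. The interval includes caps below $2/L$, for which every step, with its step size frozen, is a local contraction. If $L$ is an outlier, the admissible caps extend much further.
\item Part (ii) applies to a scalar hyperparameter. Consider the ridge objective $\norm{A\x-\bm b}^2/2+u\norm{\x}^2/2$ of \cite[Figure~1]{MKO26}, where $A$ has full column rank. For fixed $A$ and $u$, the sequences $B_k$ and $R_k$ depend only on $\e\iter0$, while $E_T\iter T=H^{-1}\xs$. The linear map $(\x\iter0,\bm b)\mapsto(\e\iter0,H^{-1}\xs)$ is onto. By Fubini's theorem, under the hypotheses of Theorem~\ref{thm:main}, the derivative in $u$ diverges exponentially for almost every $(\x\iter0,\bm b)$ and every $T$.
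\item The outer objective does not generically hide the divergence. The unit vectors $\bm g$ with $\norm{\bm g^\top E_0\iter K}<K^{-2}\norm{E_0\iter K}$ have measure $O(K^{-2})$. Let $\ell$ be $C^2$, so that $\nabla_{\x}\ell(\x\iter K,\uu)$ converges linearly. In the setting of \eqref{eq:main}, the Borel--Cantelli lemma shows that the unrolled hypergradient grows exponentially for almost every value of $\nabla_{\x}\ell(\xs,\uu)$.
\end{enumerate}
\end{remark}

\subsection{Arbitrary Caps and Spectra}
Outside Assumption~\ref{ass:cap}, long steps can excite interior modes, and $\varphi$ can have a critical point. If the data are random and the error is measured in mean, both difficulties can be overcome.

\begin{theorem}[Divergence in Mean]\label{thm:mean}
There are absolute constants $\kappa_0$ and $\Lambda_1>1$ with the following property. Let $\theta=1/2$ and $f(\x,\uu)=\norm{A\x-\uu}^2/2$, where $A$ is invertible and $L/m\geq\kappa_0$. Fix any $\x\iter0$ and any cap $\capa\in(2/(L+m),\infty]$. If $\uu$ has a continuous positive density, then there is $c>0$ such that
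\[
  \mathbb E\,\norm{\dot X_0\iter K-D\xs}\ \geq\ c\,\Lambda_1^K\qquad\text{for all }K .
\]
\end{theorem}
\seeproof{pf:mean}

Without a cap, the behavior of individual trajectories depends on the exact condition number.

\begin{proposition}\label{prop:uncapped}
In the setting of Theorem~\ref{thm:mean}, let $n=2$ and $\capa=\infty$.
\begin{enumerate}[label=(\roman*)]
\item For an unbounded set of values of $L/m$, we have $\limsup_K\norm{E_0\iter K}^{1/K}\geq1.3$ for all but countably many directions of $\e\iter0$.
\item For an unbounded open set of values of $L/m$, we have $E_0\iter K\to0$ on a nonempty open set of directions.
\end{enumerate}
\end{proposition}
\seeproof{pf:uncapped}

By (i), almost-everywhere divergence does not require the nonsmooth minimum in \eqref{eq:GD}. By (ii), the restriction $\capa\leq c_0/m$ cannot simply be deleted from Theorem~\ref{thm:main}. For $n=2$, a cap between $1/(2m)$ and $1/m$ is never active and meets the other requirements of Assumption~\ref{ass:cap}.

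\section{Mitigating the Permanent Curse}\label{sec:remedies}

\subsection{Truncation and Warm-starting}
We work in the setting of Theorem~\ref{thm:main}(iii). The bound \eqref{eq:MKO} tends to zero whenever $K-T\to\infty$, whereas \eqref{eq:main} tends to infinity. Bounded depths do not help either, because the error is at least $c$ for every pair $(T,K)$. Hence no truncation schedule gives a consistent estimate, even one chosen with knowledge of $D\xs$. Since $T=K$ has error $\norm{D\xs}$, the best truncation keeps at most $\log(\norm{D\xs}/c)/\log\Lambda$ iterations, regardless of the computational budget.

The constant in \eqref{eq:main} does not depend on $r$, so moving the initial point towards $\xs$ does not weaken the bound. Solving the inner problem more accurately makes matters worse. If $\norm{\e\iter K}\leq\epsilon\norm{\e\iter0}$, then part (i) and $1-2\capa m\geq e^{-4\capa m}$ give $K\geq\log(c/\epsilon)/(4\capa m)$. Therefore
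\[
  \norm{\dot X_0\iter K-D\xs}\ \geq\ c'\,\epsilon^{-\log\Lambda/(4\capa m)},
\]
with $c'>0$ independent of $r$ and $\epsilon$. For caps of order $1/L$, the exponent is proportional to the condition number.

\subsection{Detaching the Step Size}
One remedy is to lower the cap, by Theorem~\ref{thm:safe}. Another, taken from \cite{GBC93,MO24}, leaves the iterates unchanged and treats $\alpha_k$ as a constant during differentiation. The error recursion then has the matrices $\Id-\alpha_k\nabla_{\x}^2f(\x\iter k,\uu)$ and a forcing term $O(\norm{\e\iter k})$. For $\capa<2/L$ these matrices are eventually uniform contractions, so the error converges linearly. For caps between $2/(L+m)$ and $2/L$, the exact derivative of the program thus diverges, while the detached derivative of the same run converges.

For a quadratic whose Hessian does not depend on $\uu$, detaching works for every cap. The error is then $-\Pi_KD\xs$, where $\Pi_K:=\prod_{k<K}(\Id-\alpha_kH)$. This matrix is diagonal in the eigenbasis and maps $\e\iter0$ to $\e\iter K$. Consequently $\norm{\Pi_K}\leq\norm{\e\iter K}/\min_i|e_i\iter0|$ whenever no coordinate of $\e\iter0$ vanishes.

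\subsection{Limitations}
For non-quadratic objectives, Theorems~\ref{thm:safe} and~\ref{thm:main} are local. The initial points that they cover have Lebesgue density one at $\xs$. We do not decide the case $\capa=2/(L+m)$, or the case $\theta=1$ of exact line search. When a large cap destabilizes several modes, we prove divergence only in mean, and only for $\theta=1/2$ on least squares. All statements concern exact arithmetic.

\section{Conclusion}
Linear convergence of a solver to a nondegenerate minimizer does not make its unrolled derivative correct, even for almost every parameter. With Polyak or damped Cauchy steps on ill-conditioned problems, the curse changes from transient to permanent when the cap crosses $2/(L+m)$. Beyond this value it is produced at every scale of the error, so truncation and warm-starting cannot remove it. Barzilai--Borwein steps and Anderson acceleration also use scale-free coefficients, and it remains open whether their derivatives fail in the same way.

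\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:model}}\label{pf:model}
\begin{proof}
For either branch, write $\mathcal A(\x,\uu)=\xs(\uu)+G(\x-\xs(\uu),\uu)$. Then $D_{\x}\mathcal A=D_{\e}G$ and $D_{\uu}\mathcal A=(\Id-D_{\e}G)D\xs+D_{\uu}G$. This gives the recursion with $B_k=D_{\e}G$ and $R_k=D_{\uu}G$.

By Assumptions~\ref{ass:f} and~\ref{ass:rule}, $G(r\bnu,\uu)=r\hat G(r,\bnu,\uu)$, where $\hat G$ is $C^1$ up to $r=0$ and $\hat G(0,\cdot,\uu)$ is the corresponding branch of $F$. Hence $D_{\uu}G=O(r)$, and
\[
  D_{\e}G=(\hat G+r\partial_r\hat G)\bnu^\top+D_{\bnu}\hat G\,(\Id-\bnu\bnu^\top)
\]
converges to $DF(\bnu)$ uniformly on $\mathbb S$. The estimate for $\e\iter{k+1}$ follows from $\nabla_{\x}f=H\e+O(r^2)$ and $\min\{\capa,\sigma\}=\min\{\capa,\sigma_0\}+O(r)$. In the quadratic case $G=F$, and $F$ depends on $\uu$ only through $H$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:safe}}\label{pf:safe}
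\begin{proof}
Let $\q$ be the unit eigenvector of $m$ with $\scal{\bnu}{\q}>0$, and write $\e=w(\q+\bze)$ with $\bze\perp\q$. Near $\xs$, the steps lie in a compact subinterval of $(0,2/(L+m))$. There is therefore $\chi<1$ with $|1-\alpha_k\lambda_i|\leq\chi(1-\alpha_km)$ for all $i<n$. On the cone $\norm{\bze}\leq1+\norm{\bze_0}$ we obtain
\[
  w_{k+1}=(1-\alpha_km+O(w_k))\,w_k,\qquad \norm{\bze_{k+1}}\leq\chi\norm{\bze_k}+O(w_k).
\]
For small $r$, the orbit stays in this cone, $w_k$ decreases geometrically to zero, and $\bze_k\to0$. Thus $\alpha_k\to\alpha_\infty:=\min\{\capa,\sigma_0(\q)\}$ and $\norm{\e\iter k}^{1/k}\to\rho:=1-\alpha_\infty m$.

By Lemma~\ref{lem:model},
\[
  B_k=\Id-\alpha_\infty H-\iota_k\,m\,\q\,\nabla\sigma_0(\q)^\top+o(1),\qquad\iota_k\in\{0,1\}.
\]
Since $\sigma_0$ is constant on rays, $\nabla\sigma_0(\q)\perp\q$. Let $\bxi^\perp$ be the projection of $\bxi$ onto $\q^\perp$. In the norm $\norm{\bxi^\perp}+\beta|\scal{\bxi}{\q}|$, the operator $B_k$ has norm at most $\rho+O(\beta)+o(1)$. As $R_k=O(\norm{\e\iter k})$, the recursion gives $\limsup_k\norm{E_T\iter k}^{1/k}\leq\rho+O(\beta)$. Now let $\beta\to0$.
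\end{proof}

\subsection{Proof of Lemma~\ref{lem:expand}}\label{pf:expand}
\begin{proof}
Implicit constants depend only on $\theta$. We choose $\delta$ first and then $c_0\leq\min\{\delta,\theta/2\}$. Put $b:=\mu(\capa)>1$ and $h:=\alpha m\leq c_0$. Note that $m\leq c_0$, because $\capa>1$. The function $\sigma_1$ decreases from $\theta/m$ to $\theta$ on $[0,\infty)$, so there is a unique $s_*>0$ with $\sigma_1(s_*)=\alpha_*$.

On the adaptive branch, \eqref{eq:planar} gives
\[
  s^2=\frac{\theta-h}{\alpha-\theta},\qquad
  s\sigma_1'(s)=-\frac{2(\alpha-\theta)(\theta-h)}{\theta(1-m)},\qquad
  \mu'(\alpha)=\frac{1-m}{(1-h)^2}.
\]
It follows that
\begin{equation}\label{eq:identities}
\begin{aligned}
  \varphi'(s)&=-\frac{\alpha-1}{1-h}+\frac{2(\alpha-\theta)(\theta-h)}{\theta(1-h)^2}
   =(\alpha+1-2\theta)(1+O(h)),\\
  \frac{1+s^2}{1+\varphi(s)^2}&=\frac{\alpha-h}{\alpha-\theta+(\theta-h)\mu(\alpha)^2}
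   =\frac{1+O(h)}{\theta\alpha+1-2\theta}.
\end{aligned}
\end{equation}
Both estimates are uniform in $\alpha>\theta$. In the first, the absolute error is $O(\alpha h)$ and $\alpha+1-2\theta$ is comparable to $\alpha$. In the second, the summands $\alpha-\theta$ and $(\theta-h)\mu(\alpha)^2$ are nonnegative, and $\alpha-\theta+\theta(\alpha-1)^2=\alpha(\theta\alpha+1-2\theta)$.

\emph{Case 1: $\capa>2+\delta$.}
Take $\omega(s)=1/(1+s^2)$, $s_-=0$ and $s_+=b(s_*+1)$. We have $|\varphi(s)|\leq bs_*$ for $|s|\leq s_*$, and $|\varphi(s)|<|s|$ for $|s|>s_*$. Thus $\varphi(I)\subset\intr I$. On the adaptive branch,
\[
  \mathcal G=(1+O(h))\,\frac{(\alpha-\theta)+(1-\theta)}{\theta(\alpha-\theta)+(1-\theta)^2}
  \ \geq\ \frac{1-O(c_0)}{\max\{\theta,1-\theta\}} .
\]
On the capped branch, $\mathcal G=(\capa-1)(1+s^2)/(1+b^2s^2)$ decreases in $|s|$. Its minimum is attained at the tie, where the second identity in \eqref{eq:identities} applies. Therefore
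\[
  \mathcal G\ \geq\ (1-O(c_0))\,\frac{1+(\capa-2)}{1+\theta(\capa-2)}\ \geq\ (1-O(c_0))\,\frac{1+\delta}{1+\theta\delta}.
\]

\emph{Case 2: $\capa\leq2+\delta$.}
Put $a:=\log b$, so that $0<a=O(\delta)$, and use the coordinate $t:=\log(|s|/s_*)$. Let $I$ be the set $-4a\leq t\leq a$. There $\sigma_1=2+O(\delta)$, so $\alpha\geq3/2$. In this coordinate the map is
\[
  \psi(t)=\min\{t+a,\ \psi_1(t)\},\qquad\psi_1(0)=0,
\]
where $\psi_1$ is the adaptive branch. By the first identity in \eqref{eq:identities}, its slope is $-\varphi'/\mu=-(3-2\theta)+O(\delta)$. For small $\delta$, this lies in $[-3,-\gamma]$ with $\gamma:=2-\theta>1$.

If $t<0$ then $\psi(t)\leq t+a<a$, and if $t\geq0$ then $\psi(t)\leq0$. Both branches are at least $-3a$ on $[-4a,a]$. Hence $\psi$ maps this interval into $[-3a,a)$, and $\varphi(I)\subset\intr I$. Take $\omega(s)=\gamma^{t/(5a)}/|s|$. Then
\[
  \mathcal G=(1-h)\,|\psi'(t)|\,\gamma^{(\psi(t)-t)/(5a)} .
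\]
A capped step has $\psi'=1$ and $\psi(t)-t=a$. An adaptive step has $|\psi'|\geq\gamma$ and $\psi(t)-t\geq-4a$. In both cases $\mathcal G\geq(1-c_0)\gamma^{1/5}$.

For small $c_0$, all three lower bounds exceed a common $\Lambda_0>1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:attract}}\label{pf:attract}
\begin{proof}
The rational function $\sigma_0$ is not constant. The Jacobian determinant of the adaptive branch is rational and not identically zero, since at the eigenvector of $L$ the Jacobian is $\Id-\theta H$. The capped branch is invertible by Assumption~\ref{ass:f}. Thus ties, singular points and the hyperplanes $y=0$ and $w=0$ lie in a closed null cone. Outside it, $F$ is a local diffeomorphism, so preimages of null sets are null. This proves the first claim.

All steps lie in $[\theta,\capa]$. Call an index $1<i<n$ \emph{low} if $\capa(\lambda_i+m)<2$, and \emph{high} otherwise. There is $\chi<1$ such that
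\begin{equation}\label{eq:low}
  |1-\alpha\lambda_i|\leq\chi(1-\alpha m)\qquad\text{for low $i$ and }\alpha\in[\theta,\capa].
\end{equation}
The low coordinates of $\bze_k$ therefore tend to zero. By Assumption~\ref{ass:cap}, high indices can occur only if $\capa\leq2+\delta$. They then satisfy $1-2\delta\leq\lambda_i<1$, so that, for small $\delta$,
\begin{equation}\label{eq:high}
  |1-\alpha\lambda_i|=\alpha\lambda_i-1\leq\lambda_i(\alpha-1)\qquad\text{for high $i$ and }\alpha\geq3/2 .
\end{equation}

Suppose that $\capa\leq2+\delta$. Let $S_k$ be the norm of the vector formed by $s_k$ and the high coordinates of $\bze_k$. For large $k$, \eqref{eq:sigma0} gives $\sigma_0=(1+O(\delta))\sigma_1(S_k)$. If $\alpha_k\leq\alpha_*-\delta$, then $S_{k+1}\leq\chi'S_k$ for a fixed $\chi'<1$. Otherwise $\sigma_1(S_k)\geq2-O(\delta)$, and so
\[
  S_{k+1}\leq bS_k\leq(1+O(\delta))s_* .
\]
Together, the two alternatives show that $S_k\leq(1+O(\delta))s_*$ for all large $k$. Thus eventually $\alpha_k\geq2-O(\delta)\geq3/2$. By \eqref{eq:high}, the high coordinates of $\z_k/y_k$ tend to zero. Since $s_k$ is bounded, so do those of $\bze_k$.

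In all cases, then, $\bze_k\to0$ and $\alpha_k-\alpha(s_k)\to0$. In Case~1 of Section~\ref{pf:expand}, $|s_k|$ shrinks by a fixed factor whenever $k$ is large and $|s_k|\geq s_*+1$. Hence $|s_k|<s_*+1<s_+$ infinitely often. In Case~2, for large $k$, the coordinate $t_k$ decreases by at least a fixed amount whenever $t_k\geq a/2$. Whenever $t_k\leq-2a$, the cap is active and $t_{k+1}=t_k+a$. Hence $t_k\in(-2a,a/2)$ infinitely often.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}
\begin{proof}
Constants may now depend on the problem. A superscript $+$ denotes the value after one step.

\emph{Step 1: a trapping region.}
For $s\in I$, put $\norm{\bze}_s:=\max_i|\zeta_i|/d_i(s)$, where $d_i=1$ for low indices and $d_i=|s|$ for high ones. High indices occur only when $s_->0$, so these norms are uniformly equivalent. Define
\[
  \Omega:=\{s\in\intr I,\ \norm{\bze}_s<\eta,\ 0<|w|<\bar r\}.
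\]
By \eqref{eq:low} and \eqref{eq:high}, after increasing $\chi<1$ if necessary,
\begin{equation}\label{eq:passive}
  \frac{|1-\alpha(s)\lambda_i|}{1-\alpha(s)m}\cdot\frac{d_i(s)}{d_i(\varphi(s))}\leq\chi\qquad(s\in I,\ 1<i<n).
\end{equation}
Lemma~\ref{lem:model} shows that one step of \eqref{eq:GD} from $\Omega$ satisfies
\begin{gather*}
  s^+=\varphi(s)+O(\eta+\bar r),\qquad w^+/w=1-\alpha(s)m+O(\eta+\bar r),\\
  \norm{\bze^+}_{s^+}\leq\big(\chi+O(\eta+\bar r)\big)\eta+O(\bar r).
\end{gather*}
The set $\varphi(I)$ is a compact subset of $\intr I$. Choosing first $\eta$ and then $\bar r$ small therefore makes $\Omega$ forward invariant, with
\begin{equation}\label{eq:w}
  1-2\capa m\leq w^+/w\leq1-\theta m/2 .
\end{equation}
On $\Omega$, the norm $\norm{\e}$ is comparable to $|w|$.

\emph{Step 2: growth of tangent vectors.}
Let $\bxi=H^{p/2}E_T\iter k\dot\uu$ with $\norm{\dot\uu}=1$, and set
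\[
  P:=\omega(s)|\xi_y-s\xi_w|,\qquad Q:=\max\{|\xi_w|,\norm{\bxi_z}_s\}.
\]
Then $P+Q$ is comparable to $\norm{\bxi}$, uniformly for $s\in I$.

Consider first the action of $DF$ at $\bze=0$. By \eqref{eq:sigma0}, the derivative of the step with respect to $\bze$ vanishes there. Thus $P^+=\mathcal G(s)P$, and
\[
  \xi_i^+=(1-\alpha\lambda_i)\xi_i\quad(1<i<n),\qquad
  \xi_w^+=(1-\alpha m)\xi_w-m\alpha'(s)(\xi_y-s\xi_w).
\]
With $\rho:=1-\theta m$, Lemma~\ref{lem:expand} and \eqref{eq:passive} give $P^+\geq\Lambda_0P$ and $Q^+\leq\rho Q+C_1P$ for some constant $C_1$.

As $\eta,\bar r\to0$, pairs consisting of $s$ and an active branch of \eqref{eq:GD} accumulate only at pairs whose branch is active for $\varphi$. By compactness and Lemma~\ref{lem:model}, for any $\varepsilon>0$ we can therefore choose $\Omega$ so that the true recursion satisfies
\begin{equation}\label{eq:PQ}
\begin{aligned}
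  P^+&\geq\Lambda_0P-\varepsilon(P+Q)-C_1|w|,\\
  Q^+&\leq\rho Q+C_1P+\varepsilon(P+Q)+C_1|w| .
\end{aligned}
\end{equation}
Here $C_1$ has been enlarged to cover $R_k$, and does not depend on $\varepsilon$.

Choose $\beta\in(0,1)$ with $\beta C_1<\min\{\Lambda_0-\Lambda,1-\rho\}$. Put $C_2:=2C_1/(\Lambda-1)$ and
\[
  W:=P-\beta Q-C_2|w| .
\]
For small $\varepsilon$, \eqref{eq:PQ} and $|w^+|\leq|w|$ yield
\begin{equation}\label{eq:W}
  W^+\geq(\Lambda_0-\beta C_1-2\varepsilon)P-(\beta\rho+2\varepsilon)Q-\Lambda C_2|w|\ \geq\ \Lambda W .
\end{equation}
If $W_j>0$ at some time $j$, then $\norm{\bxi_k}\geq cW_j\Lambda^{k-j}$ for all $k\geq j$. Otherwise $P\leq\beta Q+C_2|w|$ at all times, and
\[
  Q^+\leq(\rho+\beta C_1+2\varepsilon)Q+O(|w|).
\]
The coefficient of $Q$ is less than one for small $\varepsilon$, so $\bxi_k\to0$. This is the dichotomy in (ii) for orbits in $\Omega$.

\emph{Step 3: entering the region.}
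Let the $F$-orbit of $\bnu$ be as in Lemma~\ref{lem:attract}. By homogeneity, this holds for almost every $\bnu\in\mathbb S$. At some time $T_0$, that orbit has $s\in\intr I$ and $\norm{\bze}_s<\eta$. It meets no tie, so for $k\leq T_0$, Lemma~\ref{lem:model} gives
\begin{equation}\label{eq:limit}
  \e\iter k/r\to F^k(\bnu),\qquad B_k\to DF(F^k(\bnu)),\qquad R_k\to0\qquad\text{as }r\to0 .
\end{equation}
For small $r$, the true orbit is thus in $\Omega$ at time $T_0$, and $B_0,\dots,B_{T_0-1}$ are invertible. Part (i) follows from \eqref{eq:w} and \eqref{eq:limit}.

For (ii), put $T':=\max\{T,T_0\}$ and apply Step~2 from time $T'$. The convergent solutions of an affine recursion form an affine space, possibly empty. The map $\bxi_T\mapsto\bxi_{T'}$ is an affine bijection, and a large multiple of the eigenvector of $L$ has $W>0$. The space of convergent initial errors is therefore proper.

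For (iii), first let $T\geq T_0$. Choose $\dot\uu$ so that $D\xs\dot\uu$ is a nonzero multiple of the eigenvector of $L$. Then $Q_T=0$ and $P_T\geq c$, while $|w_T|\leq|w_{T_0}|=O(r)$. Hence $W_T\geq c/2$ for all $T\geq T_0$ once $r$ is small, and \eqref{eq:W} gives \eqref{eq:main}.

For each of the finitely many $T<T_0$, choose $\dot\uu$ so that $DF^{T_0-T}(F^T(\bnu))D\xs\dot\uu$ is such a multiple. By \eqref{eq:limit}, $W_{T_0}$ has a positive limit as $r\to0$. This gives \eqref{eq:main} for $K\geq T_0$. For $T\leq K<T_0$, the matrix $E_T\iter K$ has a nonzero limit as $r\to0$, and it suffices to decrease $c$.

Finally, let $f$ be quadratic. Then $\e\iter k=rF^k(\bnu)$, so (i) holds for all $r$. Every $B_k$ is invertible and $w_k\to0$, so the orbit enters $\Omega$ for every $r$ and the proof of (ii) applies. If $H$ does not depend on $\uu$, then $R_k=0$ and $E_T\iter K$ does not depend on $r$.
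\end{proof}

\subsection{Proof of Theorem~\ref{thm:mean}}\label{pf:mean}
\begin{proof}
If $\capa\leq2+\delta$ and $m$ is small, Theorem~\ref{thm:main}(iii) holds almost surely, and we take expectations. So let $\capa>2+\delta$. Almost surely no tie occurs and $E_0\iter K=-DF^K(\e\iter0)A^{-1}$. It suffices to bound the integral of $\norm{DF^K}$ from below on a fixed compact set. In this proof, $s$ denotes $|y/w|$.

\emph{Step 1: a homoclinic orbit for $m=0$.}
In this limit, $b=\capa-1$, $s_*=1/\sqrt3$, and the planar map is
\[
  \tau(s)=s\,\big|\min\{\capa,(1+s^{-2})/2\}-1\big| .
\]
Let $g(s):=\sqrt{1+s^2}-s$, the inverse of $s\mapsto(1/s-s)/2$. Since $\arctan g(s)=\pi/4-\frac12\arctan s$, the iterates of $g$ converge to $s_*$. They also stay between the first two points of the orbit. For $s<\bar s:=b/\sqrt{2b+1}$, the cap is strictly inactive at $g(s)$, and $\tau(g(s))=s$. Note that $\bar s>s_*$.

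We claim that there is $\hat s\neq s_*$ with $\tau(\hat s)=s_*$, near which $\tau$ is strictly monotone, and such that $\hat s,g(\hat s)<\bar s$. For $\capa\leq8$, take $\hat s=s_*/b$, which is in the interior of the capped branch. The inequality $g(\hat s)<\bar s$ follows from
\[
  \frac{1/\bar s-\bar s}{2}=\frac{2-(b-1)^2}{2b\sqrt{2b+1}}<\frac1{\sqrt3\,b}=\hat s .
\]
For $\capa\geq8$, take $\hat s=\sqrt3$ and carry out the construction with the cap $8$, for which $\bar s=7/\sqrt{15}>\sqrt3$. All steps used are then less than $8$, so this one construction serves every $\capa\in[8,\infty]$.

\emph{Step 2: two returning intervals.}
Let $g_1$ be the local inverse of $\tau$ with $g_1(s_*)=\hat s$. Choose a closed interval $\Delta\subset(0,\bar s)$ around $s_*$, symmetric in the coordinate $\arctan s$. Take it so small that the steps on $\Delta$ lie in $(3/2,5/2)$, that $g_1(\Delta)$ is disjoint from $\Delta$, and that $g_1(\Delta)$ and $g(g_1(\Delta))$ lie in $(0,\bar s)$. For large $N$, the intervals
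\[
  \Delta_0:=g^N(\Delta),\qquad\Delta_1:=g^{N-1}(g_1(\Delta))
\]
are disjoint and lie in $\intr\Delta$. The map $\tau^N$ sends each of them homeomorphically onto $\Delta$. Of these $N$ steps, at most $N_0$ start outside $\Delta$, and those have $\alpha\leq8$ and $|\alpha-1|=\tau(s)/s\geq c$. Neither $N_0$ nor $c$ depends on $N$. Let $\Delta'\subset\intr\Delta$ be a closed interval containing $\Delta_0\cup\Delta_1$.

Once $N$ is fixed, this picture persists. Suppose that $m$ and $\norm{\bze}$ are small and that the cap is close to the one used above. By \eqref{eq:sigma0}, a block of $N$ steps of $F$ starting with $s\in\Delta_0\cup\Delta_1$ has values of $s$ and $\alpha$ uniformly close to those of $\tau$. The required smallness does not depend on $n$ or on the interior eigenvalues. In particular, we may assume that:
\begin{itemize}
\item all steps are at most $9$ and satisfy $|\alpha-1|\geq c$, with a smaller $c$ independent of $N$;
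\item all but $N_0$ steps lie in $[3/2,5/2]$;
\item blocks starting at the two endpoints of $\Delta_0$, or of $\Delta_1$, end on opposite sides of $\Delta'$.
\end{itemize}

\emph{Step 3: the interior modes stay small.}
For $\alpha\in[3/2,5/2]$ and $m\leq1/100$,
\[
  \frac{|1-\alpha\lambda|}{1-\alpha m}\leq1-(\lambda-m)\quad(m\leq\lambda\leq\tfrac12),\qquad
  \frac{|1-\alpha\lambda|}{|1-\alpha|}\leq1-(1-\lambda)\quad(\tfrac12\leq\lambda\leq1).
\]
By convexity in $\lambda$, it is enough to check the endpoints. For the remaining steps, the two ratios are at most $1+C(\lambda-m)$ and $1+C(1-\lambda)$, where $C$ does not depend on $N$. Fix $N\geq(C+1)N_0$. Over a block, the product of the relevant ratios is then at most one. Thus a block does not increase $|z_i/w|$ when $\lambda_i\leq1/2$, or $|z_i/y|$ when $\lambda_i>1/2$. After any number of such blocks, if $s\in\Delta$, we have
\[
  \norm{\bze}\leq\frac{\max\Delta}{\min\Delta}\,\norm{\bze_0}.
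\]
If $\norm{\bze_0}\leq\eta$ for a small $\eta$, Step~2 can therefore be applied to every successive block.

\emph{Step 4: growth of length.}
Fix $w\in[1,2]$ and $\norm{\z}\leq\eta$, and consider the segment $\Sigma=\{(y,\z,w):y/w\in\Delta'\}$. We claim that it contains $2^j$ disjoint subsegments with the following properties. On each, the first $j$ blocks start in $\Delta_0\cup\Delta_1$, and $s_{jN}$ stays in $\Delta'$ while passing from one endpoint to the other. This is clear for $j=0$. Given one such subsegment, continuity provides two pieces on which $s_{jN}$ traverses $\Delta_0$ and $\Delta_1$, respectively. By Steps~2 and~3, each contains a piece on which $s_{(j+1)N}$ traverses $\Delta'$. This proves the claim.

On these subsegments, with $K=jN$, we have $|w_K|\geq(1-9m)^K$ and $|ds_K|\leq C\norm{d\vv_K}/|w_K|$. The map $F^K$ is Lipschitz on $\Sigma$, so for almost every $(\z,w)$,
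\[
  \int_\Sigma\norm{DF^K}\,dy\ \geq\ c\,\big(2^{1/N}(1-9m)\big)^K .
\]
We integrate over $\z$ and $w$. For $K$ between multiples of $N$, the same bound holds with a smaller $c$, because $DF$ is bounded. The base is at least $2^{1/(2N)}$ for small $m$.

Finitely many of the neighborhoods from Step~2 cover the caps in $[2+\delta,8]$, and one further construction covers $[8,\infty]$. This gives absolute constants $\kappa_0$ and $\Lambda_1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:uncapped}}\label{pf:uncapped}
\begin{proof}
Let $\tau=|\varphi|$ on $s\geq0$, let $m$ be small, and use the weight of Example~\ref{ex:explicit}. In the angle $\arctan s$, the derivative of $\tau$ has modulus $|J(h)|$, where $h\in(0,1/2]$. The function $J$ is decreasing and vanishes at $h_c=(1+m)/3$. Since
\begin{equation}\label{eq:sh}
  s^2=m\,\frac{1/2-h}{h-m/2},
\end{equation}
the critical point $s_c$ is of order $\sqrt m$, and $\tau(s_c)$ is of order $1/\sqrt m$.

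On the branch $\alpha\leq1$, the map $\tau$ increases from $0$ to $\infty$ and satisfies $\tau(s)<s$. Its inverse $\pi_m$ thus satisfies $\pi_m^j(s)\to\infty$ as $j\to\infty$. It depends continuously on $m$, up to $\pi_0(s)=s+\sqrt{1+s^2}$. Let $\hat s(m)$ be either $s_*$ or $s_c$. Given a small $m_1$, choose $j$ so that $\pi_m^j(\hat s)>\tau(s_c)$ at $m=m_1$. For this $j$, the inequality is reversed as $m\to0$. Hence there are arbitrarily small $m$ with
\begin{equation}\label{eq:landing}
  \tau(s_c)=\pi_m^j(\hat s(m))\qquad\text{for some }j.
\end{equation}

(i) Take $\hat s=s_*$ in \eqref{eq:landing}. The orbit of $\tau(s_c)$ then descends to the fixed point $s_*$, and its angle always exceeds $1/2$. At angles of at least $1/4$ we have $h=O(m)$, so $1.9\leq\mathcal G\leq|J|\leq2$.

Suppose that a step has $0<\mathcal G<1.3$. By \eqref{eq:J}, it has $0.1<h<0.45$ and $|J|<2.6$. In this range, \eqref{eq:J} and \eqref{eq:sh} give $|s-s_c|\leq C\sqrt m\,|J|$. By monotonicity of $J$, the next angle is within $d:=C\sqrt m\,J^2$ of the angle of $\tau(s_c)$. Let $l$ be the largest integer with $2^ld\leq1/4$. The next $l$ steps follow the orbit of $\tau(s_c)$ to within $1/4$, so each has $\mathcal G\geq1.9$. Moreover,
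\[
  (1.9/1.3)^l\geq2^{l/2}\geq c\,m^{-1/4}/|J| .
\]
For small $m$, the product of $\mathcal G$ over these $l+1$ steps is therefore at least $\frac12|J|\,1.9^l\geq1.3^{l+1}$.

Only countably many directions have $w=0$ or ever reach $s_c$. Every other orbit splits into finite blocks, each of which multiplies $P$ by at least $1.3$ to the power of its length. Since $P\leq\norm{\bxi}$, the claim follows.

(ii) Take $\hat s=s_c$ in \eqref{eq:landing}. Then $s_c$ is periodic with multiplier zero, and an attracting cycle persists for all nearby $m$. Near this cycle, $s_k$ is bounded and $P_k\to0$ geometrically. As in Section~\ref{pf:main}, $|\xi_w^+|\leq(1-m/2)|\xi_w|+CP$. Hence every tangent vector tends to zero.
\end{proof}

\end{document}
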